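\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Ent}{Ent}
\title{Sharp Exponents for Equator Sampling\\ of Sets and R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting a density $f$ on $S^{n-1}$ to a random equator rarely changes its mass, or its R\'enyi divergence from the uniform distribution, by much. The bounds of Klartag and Regev and of Klauck and Lim concern deviations smaller than 1 and leave the constant in the exponent open. We ask for the exact exponent, for large deviations as well as small ones. Let
\[\Lambda(D,t)=\frac n2\ln\Big(1+\frac{1-e^{-2t/n}}{e^{2D/n}-1}\Big).\]
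Our results are the following. The first two assume $\ln n\ll D=O(n)$ and $t\gg (D\ln n)/n$.
\begin{enumerate}
\item Among densities of divergence at most $D$, of any fixed order above 1, the largest probability that the mass on the equator is at most $e^{-t}$ equals $e^{-(1+o(1))\Lambda(D,t)}$.
\item Fix $1<\alpha<\infty$. The divergence of order $\alpha$ rises by $t$ with probability at most $e^{-(1-o(1))\Lambda(D,t-t/\alpha)}$, provided that $D_\alpha(f)\le D$ and $D_{2\alpha}(f)=o(nt)$. It falls by $t$ with probability at most $e^{-(1-o(1))\Lambda(D,\alpha t-t)}$, provided that $D_2(f^\alpha/\int f^\alpha)\le D$. Both exponents are attained, the second when $t\le(1-\Omega(1))D$.
\item For all $2\le k\le n$, a measurable subset of $S^{n-1}$ without $k$ pairwise orthogonal vectors has measure at most $12\sqrt{n/k}\,(1-1/k)^{n/2}$. This is tight within a factor $12n$. For $k=2$ it proves Kalai's double cap conjecture up to that factor.
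\end{enumerate}
The main tool is an entropy inequality on Stiefel manifolds, which we prove by heat flow.
\end{abstract}

\section{Introduction}

A random equator of a high-dimensional sphere is a very good sampler. Let $A\subseteq S^{n-1}$ have measure $e^{-D}$ and let $0<t<1$. Klartag and Regev \cite[Theorem 5.1]{KR} show that the measure of $A$ inside a random equator is $(1\pm t)e^{-D}$, except with probability $Ce^{-cnt/(D+1)}$. In their work on the $aBc$ problem, Klauck and Lim \cite[Theorem 4]{KL} replace the set by a density $f$, which is restricted to the equator and normalized again. They bound the probability that its R\'enyi divergence of order $\alpha>1$ moves by $t<1$ by
\[C\exp\Big(-c\,\frac{\alpha-1}{\alpha}\cdot\frac{nt}{D_{2\alpha}(f)+1}\Big).\]
Both theorems were made for communication lower bounds. Wang \cite{Wang} has since obtained the optimal lower bound for the vector in subspace problem, a special case of $aBc$, by an argument that does not pass through a sharper sampling theorem.

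Both theorems also stop at $t=1$, and they treat gains and losses alike. For a set of measure $e^{-\sqrt n}$ they give the same bound $e^{-\Omega(\sqrt n)}$ for an equator that loses half of the set and for one that misses it. When $D$ is proportional to $n$ they give no decay at all. We ask what the true exponent is for deviations of either sign, all the way up to the event that the equator misses $f$.

The answer is governed by the function $\Lambda$ from the abstract, and the worst sets are double caps. In the example, the worst-case probability of losing half of the set is $e^{-(1+o(1))(\ln 2)\sqrt n/2}$, while that of missing it is $n^{-(1+o(1))n/4}$. For R\'enyi divergences, a rise and a fall have different exponents. The exact statements, with their ranges of parameters, are Theorems \ref{mass} and \ref{renyi}.

At its far end our question meets a classical one. Witsenhausen \cite{Wit} asked how large a measurable subset of $S^{n-1}$ can be if it contains no orthogonal pair. Kalai \cite{Kal} conjectured that two opposite caps of radius $\pi/4$ are optimal. Their measure is $\Theta(2^{-n/2}/\sqrt n)$. The best asymptotic upper bounds that we know of are due to Frankl and Wilson \cite{FW} and Raigorodskii \cite{Rai}, and have the form $b^{-n}$ with $b<1.23$. Theorem \ref{frames} gives the correct base $\sqrt2$.

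For sets without $k$ pairwise orthogonal vectors, Frankl and R\"odl \cite{FR} proved exponential decay for fixed $k$, and Zakharov \cite{Zak} proved the bound $\exp(-c\min\{\sqrt n,n/k\})$. A statement of this kind is also invoked in the lower bound of \cite{KL}. Theorem \ref{frames} determines the largest measure within a factor $12n$ for every $k$. We do not prove that double caps are exactly optimal.

The proofs in \cite{KR,KL} expand $f$ in spherical harmonics. This gives an additive error, which is of no use once the mass on the equator is exponentially small. We instead let several functions evolve by the heat equation and follow the average of a nonlinear expression in their values. This scheme is well known: see Carlen, Lieb and Loss \cite{CLL} on the sphere, and Mossel and Neeman \cite{MN} and Ledoux \cite{Led} in Gaussian space. Our contribution is a choice of expression that fits orthogonal frames. Its average need not be monotone, but it cannot increase faster than a small multiple of the rate at which entropy is lost. To bound gains of mass we only need Busemann's intersection inequality.

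\section{Preliminaries}

\subsection{Manifolds and Measurability}

The Stiefel manifold $St_{k,n}$ is the set of orthonormal frames $(x_1,\dots,x_k)$ in $\mathbb R^n$. We write $\sigma$ for the rotation invariant probability measure on $St_{k,n}$ and on $S^{n-1}$. Integrals are taken against $\sigma$. All sets and functions are Borel measurable. For a set $A$ of positive measure, $f_A=\mathbf 1_A/\sigma(A)$ is the uniform density on $A$.

\subsection{R\'enyi Divergence and Entropy}

All our divergences are from the uniform distribution, so we drop the second argument. For a density $f$ and $1<\gamma<\infty$,
\[D_\gamma(f)=\frac1{\gamma-1}\ln\int f^\gamma,\qquad D_1(f)=\int f\ln f,\qquad D_\infty(f)=\ln\|f\|_\infty .\]
These numbers are nonnegative and nondecreasing in the order. For a bounded function $f\ge0$ we put $\Ent f=\int f\ln f-(\int f)\ln\int f$.

\subsection{Heat Flow}

Let $\Delta$ and $\nabla$ be the spherical Laplacian and gradient. Let $f$ be smooth and positive, and let $f^s=e^{s\Delta}f$. Then $f^s$ stays between $\min f$ and $\max f$ and converges uniformly to $\int f$ as $s\to\infty$. Moreover,
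\begin{equation}\label{debruijn}
\Ent f=\int_0^\infty\!\!\int\frac{|\nabla f^s|^2}{f^s}\,d\sigma\,ds .
\end{equation}

For $a<b$, let $L_{ab}$ be the derivative along the rotation of the $(a,b)$ coordinate plane, applied to all vectors of a frame at once. Put $\mathcal L=\sum_{a<b}L_{ab}^2$. Rotations preserve $\sigma$, so $\int\mathcal LF=0$ for every smooth $F$ on $St_{k,n}$. If $F=f(x_i)$ depends on one vector only, then
\[L_{ab}F=(x_i\wedge\nabla f(x_i))_{ab},\qquad \mathcal LF=\Delta f(x_i).\]
Here $x\wedge v$ is the vector with entries $x_av_b-x_bv_a$ for $a<b$. It satisfies
\begin{equation}\label{wedge}
\langle x\wedge v,\,y\wedge w\rangle=\langle x,y\rangle\langle v,w\rangle-\langle x,w\rangle\langle v,y\rangle .
\end{equation}
For $F$ depending also on $s$, and a smooth real function $\phi$, the chain rule reads
\begin{equation}\label{chain}
(\partial_s-\mathcal L)\phi(F)=\phi'(F)\,(\partial_s-\mathcal L)F-\phi''(F)\sum_{a<b}(L_{ab}F)^2 .
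\end{equation}

\subsection{Radon Transform}

For $y\in S^{n-1}$, let $Rf(y)$ be the average of $f$ over the equator $S^{n-1}\cap y^\perp$. We call it the mass of $f$ on that equator. We have $\int_{St_{2,n}}f(x)g(y)=\int g\,Rf$. Probabilities involving $Rf$ refer to a uniformly random $y$.

\begin{fact}[Busemann's intersection inequality \cite{Bus}, see {\cite[Section 9.4]{Gar}}]
For $f\ge0$,
\[\int(Rf)^n\le\Big(\int f^{n/(n-1)}\Big)^{n-1}.\]
\end{fact}

The usual statement concerns the star body with radial function $f^{1/(n-1)}$, where $f$ is continuous. It extends to measurable $f$ by approximation and Fatou's lemma. By Markov's inequality, every density $f$ satisfies
\begin{equation}\label{gain}
\Pr[Rf\ge e^{r}]\le \exp\big(D_{n/(n-1)}(f)-nr\big).
\end{equation}

\subsection{Caps and Bands}

Fix a unit vector $e$. A \emph{double cap} is a set $\{x:1-\langle x,e\rangle^2\le u\}$, and a \emph{band} is a set $\{x:|\langle x,e\rangle|\le\delta\}$. On $S^{d-1}$ the coordinate $z=\langle x,e\rangle$ has density $\frac{d-1}2c_d(1-z^2)^{(d-3)/2}$, where
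\[c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\ge\frac1{\sqrt{2d}},\qquad \frac{c_{d-1}}{c_d}=1+O(1/d).\]
Substituting $1-z^2=uw^{2/(d-1)}$ shows that the double cap has measure
\[F_d(u)=c_d\,u^{(d-1)/2}\int_0^1\big(1-uw^{2/(d-1)}\big)^{-1/2}dw .\]
The integral is at least 1 and increases with $u$ and with $d$. Also $F_d(1)=1$. Hence, for $0\le u'\le u\le1$ and $u>0$,
\begin{equation}\label{caps}
\frac{u^{(n-1)/2}}{\sqrt{2n}}\le F_n(u)\le u^{(n-1)/2},\qquad
\frac{F_{n-1}(u')}{F_n(u)}\le\frac{1+O(1/n)}{\sqrt u}\Big(\frac{u'}u\Big)^{(n-2)/2}.
\end{equation}

On the equator orthogonal to $y$, the coordinate $\langle x,e\rangle$ is distributed as $\sqrt{1-\langle y,e\rangle^2}$ times a coordinate on $S^{n-2}$. Comparing the densities for $d=n-1$ and $d=n$, we see that every band $B$ satisfies
\begin{equation}\label{band}
Rf_B(y)\ge1-O(1/n)\qquad\text{for all }y.
\end{equation}

\subsection{Constants}

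Asymptotic statements concern sequences of parameters and densities indexed by $n\to\infty$. We write $a\ll b$ for $a=o(b)$, and $a\sim b$ for $a=(1+o(1))b$. The orders $\alpha$ and $\gamma$ are fixed, and constants may depend on them. $C$ denotes a sufficiently large constant.

\section{The Problem}

Let $f$ be a density, let $y$ be uniform, and let $H=y^\perp$. As in \cite{KL}, $\bar f_{|H}=f_{|H}/Rf(y)$ is the normalized restriction of $f$ to the equator. Its divergence is taken from the uniform distribution on the equator. Given a bound on the divergence of $f$, we want the exponent of the worst-case probability that $Rf\le e^{-t}$, and of the probabilities that $D_\alpha(\bar f_{|H})$ lies $t$ above or below $D_\alpha(f)$.

\begin{defn}
For $N,D>0$ and $0<t\le\infty$ let
\[\Lambda_N(D,t)=\frac N2\ln\Big(1+\frac{1-e^{-2t/N}}{e^{2D/N}-1}\Big),\qquad\Lambda=\Lambda_n .\]
We call $(D,t)$ \emph{admissible} if $\ln n\ll D=O(n)$ and $t\gg(D\ln n)/n$.
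\end{defn}

With $u=e^{-2D/N}$ and $\tau=e^{-2t/N}$, the definition says that
\begin{equation}\label{rate}
e^{-\Lambda_N(D,t)}=\Big(\frac{1-u}{1-u\tau}\Big)^{N/2}.
\end{equation}
If $D,t\ll n$, then $\Lambda(D,t)\sim\frac n2\ln(1+t/D)$. If also $t\ll D$, this is $(1+o(1))\frac{nt}{2D}$.

\begin{lem}\label{stable}
Let $(D,t)$ be admissible. Then $\ln n\ll\Lambda(D,t)\le nt/(2D)$. If $D'\sim D$, $t'\sim t$ and $N\sim n$, then $\Lambda_N(D',t')\sim\Lambda(D,t)$.
\end{lem}
\begin{proof}
The fraction inside the logarithm is at most $t/D$. Since $D=O(n)$, it is also $\Omega(\min\{1,t/D\})$. This gives the first statement. The functions $1-e^{-x}$ and $\ln(1+x)$ preserve the relation $\sim$, because they are increasing, concave and zero at 0. So does $e^x-1$ for bounded $x$. This gives the second statement.
\end{proof}

\section{Notations}

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
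\hline
$f_A$ & uniform density on the set $A$\\
$Rf(y)$ & mass of $f$ on the equator in $H=y^\perp$\\
$\bar f_{|H}$ & restriction of $f$ to that equator, divided by its mass\\
$h$ & the density $f^\alpha/\int f^\alpha$\\
$\Lambda(D,t)$ & exponent for losing a factor $e^t$ of mass at divergence $D$\\
$W,J,\kappa$ & the quantities in Theorem \ref{main}\\
\hline
\end{tabular}
\end{center}

\section{An Inequality on Stiefel Manifolds}

Fix an integer $k\ge2$ and a real number $N>0$. For $z\in(0,\infty)^k$ put
\[W(z)=\sum_{i=1}^kz_i^{-2/N}-(k-1),\qquad J(z)=W(z)^{-N/2}\quad\text{if }W(z)>0 .\]
On the unit cube $J$ is Clayton's copula \cite{Cla}. We will mostly use it at very large arguments. Note that $W$ decreases in each variable. So if $W(M_1,\dots,M_k)>0$, then $J$ extends continuously to $\prod_i[0,M_i]$, with value 0 whenever some argument is 0. Bernoulli's inequality $kU-(k-1)\le U^k$ gives
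\begin{equation}\label{diag}
J(K,\dots,K)\ge K^k
\end{equation}
wherever the left side is defined.

\begin{theorem}\label{main}
Let $k\ge2$ and $0<N<n-k-3$. Let $f_i:S^{n-1}\to[0,M_i]$ for $1\le i\le k$, where $W(M_1,\dots,M_k)>0$. Then
\[\int_{St_{k,n}}J\big(f_1(x_1),\dots,f_k(x_k)\big)\,d\sigma\ \ge\ J\Big(\int f_1,\dots,\int f_k\Big)-\kappa\sum_{i=1}^k\Ent f_i ,\]
where
\[\kappa=\frac1N\Big(\frac n{n-k-3-N}\Big)^{(k-1)/2}.\]
\end{theorem}

\begin{proof}
The functions $e^{\epsilon\Delta}\max\{f_i,\epsilon\}$ are smooth, take values in $[\epsilon,M_i]$ for small $\epsilon$, and tend to $f_i$ in $L^1$ as $\epsilon\to0$. Each $x_i$ is uniform on the sphere, so both sides of the inequality converge under this approximation. We may therefore assume that the $f_i$ are smooth and positive.

Let $f_i^s=e^{s\Delta}f_i$, and define the following functions of $s$ and of the frame:
\[U_i=f_i^s(x_i)^{-2/N},\qquad v_i=\nabla\ln f_i^s(x_i),\qquad W=\sum_iU_i-(k-1),\qquad J=W^{-N/2}.\]
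Since $f_i^s\le M_i$, we have $W\ge W(M_1,\dots,M_k)>0$ at all times. We prove four claims.

\begin{claim}\label{c1}
$\displaystyle(\partial_s-\mathcal L)J=\Big(1+\frac2N\Big)W^{-N/2-2}\Big(W\sum_iU_i|v_i|^2-\Big|\sum_iU_i\,x_i\wedge v_i\Big|^2\Big).$
\end{claim}
\begin{proof}
The operator $\partial_s-\mathcal L$ annihilates $f_i^s(x_i)$. Also $v_i\perp x_i$, so $|x_i\wedge v_i|=|v_i|$. By \eqref{chain} with $\phi(z)=z^{-2/N}$,
\[(\partial_s-\mathcal L)W=-\frac2N\Big(1+\frac2N\Big)\sum_iU_i|v_i|^2 .\]
Furthermore, $L_{ab}W=-\frac2N\sum_iU_i(x_i\wedge v_i)_{ab}$. Now apply \eqref{chain} to $W$ with $\phi(z)=z^{-N/2}$, and use $\frac N2(\frac N2+1)\frac4{N^2}=1+\frac2N$.
\end{proof}

Let $Q$ be the orthogonal projection onto $\{x_1,\dots,x_k\}^\perp$. Put $\beta_i=|Qv_i|^2/|v_i|^2$. Indices with $v_i=0$ contribute nothing and are left out of all sums below.

\begin{claim}\label{c2}
$\big|\sum_iU_i\,x_i\wedge v_i\big|^2\ge\sum_iU_i^2\beta_i|v_i|^2$.
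\end{claim}
\begin{proof}
The $x_i$ are orthonormal and are orthogonal to the range of $Q$. By \eqref{wedge}, the vectors $x_i\wedge Qv_i$ are therefore pairwise orthogonal, have lengths $|Qv_i|$, and are orthogonal to every $x_j\wedge(I-Q)v_j$. The claim follows from Pythagoras' theorem.
\end{proof}

Put $m=N/2+1$. The next claim removes $W$, and with it all interaction between the $k$ functions.

\begin{claim}\label{c3}
$\displaystyle(\partial_s-\mathcal L)J\le\frac1N\sum_i\frac{|\nabla f_i^s(x_i)|^2}{f_i^s(x_i)}\,\beta_i^{-m}.$
\end{claim}
\begin{proof}
Claims \ref{c1} and \ref{c2} give
\[(\partial_s-\mathcal L)J\le\frac{2m}N\sum_iU_i|v_i|^2\,W^{-m-1}(W-U_i\beta_i).\]
For $b>0$, the function $w^{-m-1}(w-b)$ of $w>0$ is largest at $w=b(m+1)/m$. Its value there is
\[\frac1m\Big(\frac m{m+1}\Big)^{m+1}b^{-m}\le\frac{b^{-m}}{2m}.\]
Taking $b=U_i\beta_i$ bounds the contribution of index $i$ by $\frac1NU_i^{1-m}|v_i|^2\beta_i^{-m}$. (If $\beta_i=0$ there is nothing to prove.) Finally, $U_i^{1-m}=f_i^s(x_i)$.
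\end{proof}

\begin{claim}\label{c4}
For a uniformly random frame, $\mathbb E[\beta_i^{-m}\mid x_i]\le N\kappa$ whenever $v_i\ne0$.
\end{claim}
\begin{proof}
Once $x_i$ is fixed, $v_i$ is a fixed vector in the $(n-1)$-dimensional space $x_i^\perp$. The range of $Q$ is a uniformly random $(n-k)$-dimensional subspace of that space. So $\beta_i$ has the beta distribution with parameters $p=(n-k)/2$ and $q=(k-1)/2$. Put $z=p-m$, so that $z-\frac12=(n-k-3-N)/2>0$. Then
\[\mathbb E[\beta_i^{-m}\mid x_i]=\frac{\Gamma(p+q)}{\Gamma(p)}\cdot\frac{\Gamma(z)}{\Gamma(z+q)}\le\Big(\frac{p+q}{z-1/2}\Big)^q\le N\kappa .\]
We used the standard bounds $\ln(x-\frac12)\le\Gamma'(x)/\Gamma(x)\le\ln x$ for $x>\frac12$.
\end{proof}

We integrate Claim \ref{c3} over $St_{k,n}$. Since $\int\mathcal LJ=0$, Claim \ref{c4} gives
\[\frac d{ds}\int J\,d\sigma\le\kappa\sum_i\int\frac{|\nabla f_i^s|^2}{f_i^s}\,d\sigma .\]
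As $s\to\infty$, the function $J$ converges uniformly to $J(\int f_1,\dots,\int f_k)$. Integrating over $s\in[0,\infty)$ and using \eqref{debruijn} proves the theorem.
\end{proof}

To apply the theorem, we multiply densities by a constant $K$. By \eqref{diag} the main term is then at least $K^k$, while the entropy term is only linear in $K$.

\section{Equator Sampling Theorems}

\subsection{Mass}

We first bound the average mass of a bounded density over an arbitrary family of equators.

\begin{lem}\label{avg}
Let $n\ge8$ and $N=n-6$. Let $f\le e^D$ be a density and let $\sigma(E)>0$. Put $u=(n^3e^D)^{-2/N}$ and $v=(n^3/\sigma(E))^{-2/N}$. If $u+v>1$, then
\[\frac1{\sigma(E)}\int_ERf\ \ge\ (1-n^{-2})\Big(\frac{u+v-1}{uv}\Big)^{N/2}.\]
\end{lem}
\begin{proof}
Let $K=n^3$. We apply Theorem \ref{main} with $k=2$ to $Kf$ and $Kf_E$. Their bounds $M_1=Ke^D$ and $M_2=K/\sigma(E)$ satisfy $W(M_1,M_2)=u+v-1>0$. Here $\kappa=\sqrt n/N$.

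Both $u$ and $v$ are at most $e^{-2/N}$. Since $u+v>1$, both exceed $1-e^{-2/N}\ge1/N$. Hence $D$ and $\ln(1/\sigma(E))$ are at most $\frac N2\ln N$, and the two entropies add up to at most $KN\ln N$. By \eqref{diag}, the right side in Theorem \ref{main} is at least
\[K^2-K\sqrt n\ln n\ge K^2(1-n^{-2}).\]

The integrand on the left side vanishes unless the second vector lies in $E$. The ratio $J(z,M_2)/z=(1-(1-v)z^{2/N})^{-N/2}$ increases on $(0,M_1]$, and it equals $(u/(u+v-1))^{N/2}$ at $z=M_1$. Since $\sigma(E)=Kv^{N/2}$, the left side is at most
\[K\Big(\frac u{u+v-1}\Big)^{N/2}\int_ERf=K^2\Big(\frac{uv}{u+v-1}\Big)^{N/2}\frac1{\sigma(E)}\int_ERf .\qedhere\]
\end{proof}

For two sets, the lemma takes a form that resembles the Brunn--Minkowski inequality.

\begin{corollary}
Let $(x,y)$ be a uniformly random orthogonal pair of unit vectors. For all $A,E\subseteq S^{n-1}$,
\[\Pr[x\in A,\ y\in E]^{2/n}\ge\sigma(A)^{2/n}+\sigma(E)^{2/n}-1-O\Big(\frac{\ln n}n\Big).\]
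\end{corollary}
\begin{proof}
We may assume that both sets have positive measure. Take $f=f_A$ and $e^D=1/\sigma(A)$ in Lemma \ref{avg}. If $u+v>1$, the probability is at least $(1-n^{-2})n^6(u+v-1)^{N/2}$. So in every case its power $2/n$ is at least $u+v-1$. Finally, $u$ and $v$ differ from $\sigma(A)^{2/n}$ and $\sigma(E)^{2/n}$ by $O(\ln n/n)$.
\end{proof}

Next we turn Lemma \ref{avg} into a tail bound, and show that double caps match it.

\begin{lem}\label{tail}
Let $n\ge8$, let $f\le e^D$ be a density, and let $2n^{-2}<t\le\infty$. Then
\[\Pr[Rf\le e^{-t}]\le n^3\exp\big(-\Lambda_{n-6}(D+3\ln n,\ t-2n^{-2})\big).\]
\end{lem}
\begin{proof}
Let $E=\{Rf\le e^{-t}\}$, and assume $\sigma(E)>0$. Take $N,u,v$ as in Lemma \ref{avg}, and let $\tau=e^{-2(t-2n^{-2})/N}$. We have $u+v-1\le uv\tau$. This is trivial if $u+v\le1$. Otherwise it follows from Lemma \ref{avg} and $1-n^{-2}\ge e^{-2n^{-2}}$. Thus $v\le(1-u)/(1-u\tau)$. Now use $\sigma(E)=n^3v^{N/2}$ and \eqref{rate}.
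\end{proof}

\begin{lem}\label{captail}
Let $(D,t)$ be admissible and let $A$ be a double cap of measure $e^{-D}$. Then
\[\Pr[Rf_A\le e^{-t}]\ge e^{-(1+o(1))\Lambda(D,t)}.\]
\end{lem}
\begin{proof}
Write $A=\{x:1-\langle x,e\rangle^2\le u\}$ with $u=e^{-2D'/n}$. By \eqref{caps}, $D'\sim D$. Put $t'=\frac n{n-2}(t+CD/n)$, so that $t'\sim t$. Put $\tau=e^{-2t'/n}$ and $v=(1-u)/(1-u\tau)$.

Let $z=1-\langle y,e\rangle^2>0$. Inside $y^\perp$ the set $A$ has measure $F_{n-1}(u')$, where $u'=\max\{0,1-(1-u)/z\}$. If $z\le v$, then $u'\le u\tau$, and \eqref{caps} gives
\[Rf_A(y)\le(1+O(1/n))\,e^{D'/n}\,\tau^{(n-2)/2}\le e^{-t}.\]
By \eqref{caps} and \eqref{rate}, the event $z\le v$ has probability $F_n(v)\ge(2n)^{-1/2}e^{-\Lambda(D',t')}$. Lemma \ref{stable} completes the proof.
\end{proof}

We can now determine the exponent for the loss of mass.

\begin{theorem}\label{mass}
Fix $1<\gamma\le\infty$ and let $(D,t)$ be admissible, where $t=\infty$ is allowed. Then
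\[\sup_{f:\ D_\gamma(f)\le D}\ \Pr[Rf\le e^{-t}]=e^{-(1+o(1))\Lambda(D,t)} .\]
The same holds for $\gamma=1$ if in addition $t\gg\ln n$. The exponent is attained by the uniform density on a double cap.
\end{theorem}
\begin{proof}
The density $f_A$ in Lemma \ref{captail} has divergence $D$ in every order. This gives the lower bound.

For the upper bound we cut off the large values of $f$. Let $e^{-w}=\int f\mathbf 1_{\{f\le e^\ell\}}$, where $\ell$ is chosen as follows.
\begin{itemize}
\item If $\gamma=\infty$, take $\ell=D$. Then $w=0$.
\item If $1<\gamma<\infty$, take $\ell=D+\frac{\ln n}{\gamma-1}$. The discarded mass is at most $e^{-(\gamma-1)\ell}\int f^\gamma\le1/n$, so $w=O(1/n)$.
\item If $\gamma=1$, take $\ell=D+2$. Since $\int f\max\{\ln f,0\}\le D+1$, the discarded mass is at most $\frac{D+1}{D+2}$. So $w\le\ln(D+2)=O(\ln n)$.
\end{itemize}
In each case $\ell+w\sim D$ and $w=o(t)$, uniformly in $f$. The density $g=e^wf\mathbf 1_{\{f\le e^\ell\}}$ is at most $e^{\ell+w}$, and $Rf\le e^{-t}$ implies $Rg\le e^{-(t-w)}$. Apply Lemma \ref{tail} to $g$, and then Lemma \ref{stable}.
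\end{proof}

\subsection{R\'enyi Divergence}

Fix $1<\alpha<\infty$ and let $D_\alpha(f)$ be finite. Following \cite{KL}, we sample the density $h=f^\alpha/\int f^\alpha$ together with $f$. The masses $Rf$ and $Rh$ are almost surely finite, and they vanish on the same equators. Where they are positive,
\begin{equation}\label{ident}
(\alpha-1)\big(D_\alpha(\bar f_{|H})-D_\alpha(f)\big)=\ln Rh-\alpha\ln Rf .
\end{equation}
We also have $D_2(h)=(2\alpha-1)D_{2\alpha}(f)-2(\alpha-1)D_\alpha(f)$, so that
\begin{equation}\label{escort}
D_\alpha(f)\le D_2(h)\le(2\alpha-1)D_{2\alpha}(f).
\end{equation}

\begin{theorem}\label{renyi}
Fix $1<\alpha<\infty$ and let $(D,t)$ be admissible with $t<\infty$. Put
\[\Lambda_+=\Lambda\Big(D,\frac{\alpha-1}\alpha\,t\Big),\qquad\Lambda_-=\Lambda\big(D,(\alpha-1)t\big).\]
\begin{enumerate}
\item If $D_\alpha(f)\le D$ and $D_{2\alpha}(f)=o(nt)$, then
\[\Pr\big[D_\alpha(\bar f_{|H})\ge D_\alpha(f)+t\big]\le e^{-(1-o(1))\Lambda_+}.\]
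\item If $D_2(h)\le D$, then
\[\Pr\big[D_\alpha(\bar f_{|H})\le D_\alpha(f)-t\big]\le e^{-(1-o(1))\Lambda_-}.\]
\end{enumerate}
Both bounds remain true if the equators with $Rf=0$ are added to the events.

Some densities satisfying the hypotheses of part 1 have probability at least $e^{-(1+o(1))\Lambda_+}$. If $t\le(1-\delta)D$ for a fixed $\delta>0$, then some densities satisfying the hypothesis of part 2 have probability at least $e^{-(1+o(1))\Lambda_-}$.
\end{theorem}

\begin{proof}
Admissibility and Lemma \ref{stable} show that $D$, $\Lambda_+$ and $\Lambda_-$ are all $o(nt)$. We use this throughout.

\begin{claim}
The bound of part 1 holds.
\end{claim}
\begin{proof}
Let $r=(D_2(h)+\Lambda_+)/n$. By \eqref{escort}, $r=o(t)$. By \eqref{gain}, $\Pr[Rh\ge e^r]\le e^{-\Lambda_+}$. If $Rh<e^r$ and the divergence rises by at least $t$, then \eqref{ident} gives
\[Rf\le\exp\Big(-\frac{(\alpha-1)t-r}\alpha\Big).\]
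This event also contains the equators with $Rf=0$. By Theorem \ref{mass} with $\gamma=\alpha$ and Lemma \ref{stable}, its probability is at most $e^{-(1-o(1))\Lambda_+}$.
\end{proof}

\begin{claim}
The bound of part 2 holds.
\end{claim}
\begin{proof}
Let $r=(D+\Lambda_-)/n=o(t)$. For large $n$, \eqref{escort} gives $D_{n/(n-1)}(f)\le D_\alpha(f)\le D$. So $\Pr[Rf\ge e^r]\le e^{-\Lambda_-}$ by \eqref{gain}. If $Rf<e^r$ and the divergence falls by at least $t$, then \eqref{ident} gives $Rh\le e^{-(\alpha-1)t+\alpha r}$. This event also contains the equators with $Rf=0$. Apply Theorem \ref{mass} to $h$ with $\gamma=2$, and then Lemma \ref{stable}.
\end{proof}

To attain the first bound we put most of $f$ on a double cap, which an equator can lose. We put most of $h$ on a band, which no equator can lose.

\begin{claim}
The exponent of part 1 is attained.
\end{claim}
\begin{proof}
Let $\eta=e^{-t}/n$ and $a=D-\frac{\ln(n+1)}{\alpha-1}$. Define $b>a$ by $\eta^\alpha e^{(\alpha-1)b}=ne^{(\alpha-1)a}$. Then $a\sim D$ and $b=O(D+t)=o(nt)$. Take a double cap $A$ of measure $e^{-a}$ and a band $B$ of measure $e^{-b}$ with the same axis. They are disjoint for large $n$. Let
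\[f=(1-\eta)f_A+\eta f_B .\]
Then $\int f^\alpha=((1-\eta)^\alpha+n)e^{(\alpha-1)a}$, so $D_\alpha(f)\le D$. Also $D_{2\alpha}(f)\le b$, so both hypotheses hold. Furthermore, $h\ge\frac n{n+1}f_B$. By \eqref{band}, $Rh\ge1-O(1/n)$ on every equator.

Put $t_1=\frac{\alpha-1}\alpha t+C/n$ and $r=(b+2\Lambda_+)/n=o(t)$. By Lemmas \ref{captail} and \ref{stable}, $Rf_A\le e^{-t_1}$ with probability at least $e^{-(1+o(1))\Lambda_+}$. By \eqref{gain}, requiring also $Rf_B<e^r$ removes probability at most $e^{-2\Lambda_+}$. For large $n$ we have $t-r\ge t_1$, so on the remaining equators $Rf\le(1+1/n)e^{-t_1}$. There the right side of \eqref{ident} is at least $\alpha t_1-O(1/n)\ge(\alpha-1)t$.
\end{proof}

\begin{claim}
The exponent of part 2 is attained if $t\le(1-\delta)D$.
\end{claim}
\begin{proof}
Let $A$ be a double cap of measure $e^{-D}$, let $B$ be its complement, and let $f=\frac1nf_A+(1-\frac1n)f_B$. Then $h=(1-\theta)f_A+\theta f_B$ with $\theta=O(n^\alpha e^{-(\alpha-1)D})$. For large $n$ we have $f_B\le2$ and $h\le e^D$, so $D_2(h)\le D$.

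Put $t_1=(\alpha-1)t+C/n$. Since $D-t\ge\delta D\gg\ln n$, we have $2\theta\le e^{-t_1}/n$ for large $n$. By Lemmas \ref{captail} and \ref{stable}, $Rf_A\le e^{-t_1}$ with probability at least $e^{-(1+o(1))\Lambda_-}$. On these equators $Rh\le(1+1/n)e^{-t_1}$. Also $Rf_A\le1$ forces $Rf_B\ge1$, and hence $Rf\ge1-1/n$. So the right side of \eqref{ident} is at most $-t_1+O(1/n)\le-(\alpha-1)t$.
\end{proof}
These four claims prove the theorem.
\end{proof}

For admissible pairs in the range $t<1$ of \cite{KL} we have $t\ll D\ll n$, and the exponents become
\[\Lambda_+\sim\frac{\alpha-1}{\alpha}\cdot\frac{nt}{2D},\qquad\Lambda_-\sim(\alpha-1)\frac{nt}{2D}.\]
For a rise, the divergence of order $2\alpha$ thus leaves the exponent and appears only in a side condition.

\section{Sets without Orthogonal Frames}

We now use Theorem \ref{main} with $k$ functions. No asymptotic assumptions are needed.

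\begin{theorem}\label{frames}
Let $2\le k\le n$. If a measurable set $A\subseteq S^{n-1}$ contains no $k$ pairwise orthogonal vectors, then
\[\sigma(A)\le12\sqrt{\frac nk}\,\Big(1-\frac1k\Big)^{n/2}.\]
There is such a set of measure at least $(2n)^{-1/2}(1-1/k)^{n/2}$.
\end{theorem}
\begin{proof}
Let $N=n-2k-3$. Since $(1-1/k)^{-k-3/2}\le4\cdot2^{3/2}<12$, it suffices to prove
\begin{equation}\label{goal}
\sigma(A)\le\sqrt{n/k}\,(1-1/k)^{N/2}.
\end{equation}
This is trivial if $N\le0$, so let $N>0$. Take any $0<M<(1-1/k)^{-N/2}$. Then $W(M,\dots,M)>0$. Put $K=M\sigma(A)$. We show that $K\le\sqrt{n/k}$, which gives \eqref{goal} as $M$ tends to its upper limit.

We may assume $K\ge1$. Then
\[\Ent(M\mathbf 1_A)=K\ln\frac1{\sigma(A)}\le K\ln M\le\frac{KN}{2(k-1)}\le\frac{KN}k .\]
Apply Theorem \ref{main} with every $f_i=M\mathbf 1_A$. Here $\kappa=\frac1N(n/k)^{(k-1)/2}$. Every frame has a vector outside $A$, so the left side is 0. By \eqref{diag},
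\[K^k\le\kappa k\Ent(M\mathbf 1_A)\le K(n/k)^{(k-1)/2}.\]
Hence $K\le\sqrt{n/k}$.

By Bessel's inequality, the set $\{x:\langle x,e\rangle^2>1/k\}$ contains no $k$ pairwise orthogonal vectors. Its measure is $F_n(1-1/k)$, and \eqref{caps} gives the stated lower bound.
\end{proof}

For $k=2$, inequality \eqref{goal} reads as follows.

\begin{corollary}\label{double}
A measurable subset of $S^{n-1}$ without an orthogonal pair has measure at most $8\sqrt n\,2^{-n/2}$.
\end{corollary}

\section{Conclusion}

Corollary \ref{double} has a consequence for communication about inner products. Suppose that Charlie holds $c\in S^{n-1}$ and Alice holds $a\in S^{n-1}$. Charlie sends one deterministic message, a measurable function of $c$. Alice must then distinguish $|a^Tc|=1$ from $a^Tc=0$ without error. The optimal message length is $n/2\pm O(\log n)$ bits.

For the lower bound, orthogonal vectors must receive different messages, so there are at least $2^{n/2}/(8\sqrt n)$ messages. For the upper bound, the sphere can be covered by caps of any given acute radius so that each point is covered $O(n\ln n)$ times \cite{BW}. By \eqref{caps}, radius $\pi/4-1/n$ requires only $2^{n/2}n^{O(1)}$ caps. Charlie names a cap that contains $c$, and Alice checks whether it contains $a$ or $-a$.

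\section{Open Problems}

\begin{enumerate}
\item Remove the factor of order $n$ between Corollary \ref{double} and the measure of the double cap.
\item Find the sharp form of Theorem \ref{mass} when $D=O(\ln n)$.
\item Find the exponents for deviations of $D_1(\bar f_{|H})$, where \eqref{ident} degenerates.
\item Find the exact exponent for sampling by a random subspace of dimension $n/2$.
\item Extend Theorem \ref{main} to pairs of vectors at an angle other than $\pi/2$. Claim \ref{c2} depends on orthogonality.
\end{enumerate}

\end{document}
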